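# Sharp Risk Bounds for Shallow Neural Networks with Channel Attention Built from Generated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang showed that an over-parameterized two-layer network with channel attention, trained by early-stopped gradient descent, learns targets in the interpolation space $[\mathcal H_K]^3$ with risk $\mathcal O(\varepsilon_n^2)$. The proof needs a large unlabeled sample from the covariate distribution $P$. For unknown $P$, a generative model is proposed as a substitute, without a guarantee. We determine the cost of this substitution on the unit sphere in $\mathbb R^d$, for fixed $d\ge3$, Gaussian noise, polynomially many training steps, and a sufficiently large width and attention sample. If the generator is within total variation distance $\delta$ of an arbitrary $P$, a suitably stopped network has risk $\mathcal O(\varepsilon_n^2+\delta^3)$, and an example shows that this bound cannot be improved. If $P$ has an even density bounded above and below, the worst-case risk over such generators has the exact order

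$$n^{-\frac{3d+6}{4d+5}}+n^{-1}(n\delta^2)^{\frac{d-1}{2d+4}}+\delta^{\frac{3d+3}{d-1}}.$$

For these $P$ we also find the exact order under Wasserstein and Hellinger errors. The lower bounds hold for every stopping rule. Finally, when $P$ and a fixed generator $\nu$ both have such densities, the minimax rate survives if and only if $dP/d\nu$ lies in the Besov space $B^{(d+2)/2}_{2,\infty}$.

## 1. Introduction

Wide neural networks trained by gradient descent (GD) follow a kernel method [3], and early stopping then yields minimax regression rates [4, 5]. Yang [1] added a cross-covariance channel attention matrix [6] to a two-layer ReLU network and showed that it cubes the eigenvalues of the kernel. The resulting risk on $[\mathcal H_K]^3$ is $\mathcal O(\varepsilon_n^2)$ for every continuous covariate distribution $P$, where $\varepsilon_n$ is the critical rate of the cubed kernel.

The attention matrix is an average over an unlabeled sample $\mathbf Q$ from $P$ of size $N\gtrsim\varepsilon_n^{-8}$, far more than the $n$ training points. For unknown $P$, [1, Section D.1] proposes drawing $\mathbf Q$ from a diffusion model or a flow, and the image experiment in [1, Section G.2] does so. No theorem there covers this practice, and the sequel [2] also assumes exact samples. This paper determines how far that assumption can be weakened.

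**Summary of Contributions.** We analyze the network and training algorithm of [1] when $\mathbf Q$ comes from a generator $\nu\ne P$. The noise is Gaussian and the sizes satisfy (2) below. Call a distribution *regular* if its density is even and bounded above and below.

1. For arbitrary $P$, a generator error $\delta$ adds at most order $\delta^3$ to the risk, and this is tight in the worst case (Theorem 1).
2. For every regular $P$, we find the worst-case risk up to constants in the total variation, Wasserstein and Hellinger distances (Theorem 2).
3. For regular $P$, we characterize the fixed regular generators that preserve the minimax rate (Theorem 3).

**Novelty and Differences from [1].** The proof in [1] lets the error in the attention matrix accumulate over the training steps, and so needs it to be of order $\varepsilon_n^4$. We keep the wrong kernel exactly and ask how well it approximates the target. Training corrects the low frequencies of the generator error cheaply, which raises the tolerance to $\varepsilon_n^{2/3}$. Correcting the high frequencies requires fitting more noise, which gives the matching lower bounds.

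Section 2 gives the setup and Section 3 the results. Appendices A–C contain the training algorithm, the roadmap and the tools. Appendix D discusses earlier work, and Appendix E contains the proofs.

**Notations.** Let $\mathcal X=\mathbb S^{d-1}$, with uniform distribution $\tau$. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and $\|\mathbf u\|_n^2=n^{-1}\sum_iu_i^2$. An unmarked norm is the RKHS norm, the operator norm or the Euclidean norm. The projection onto spherical harmonics of degree at most $L$ is $\Pi_L$. A function $u\in L^2(\tau)$ lies in $B^\gamma_{2,\infty}$ if $\sup_{L\ge1}L^\gamma\|u-\Pi_Lu\|_\tau<\infty$. The total variation, Wasserstein and Hellinger distances are $\mathrm{TV}$, $W_1$ and $H$, with $H^2=\int(\sqrt{d\nu}-\sqrt{dP})^2$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,\kappa,\eta,\sigma_0,\mu_0,c_0$ and the density bounds. Throughout, $n$ exceeds such a constant.

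## 2. Problem Setup

### 2.1. Two-Layer Neural Network

The features $\mathbf S=\{\mathbf x_i\}_{i=1}^n$ are i.i.d. from $P$, with empirical distribution $P_n$. The errors $y_i-f^*(\mathbf x_i)$ are i.i.d. $\mathcal N(0,\sigma_0^2)$ with $\sigma_0>0$, independent of everything else. With $\sigma(x)=\max\{x,0\}$ and $\phi_{\mathbf W}(\mathbf x)=m^{-1/2}(\sigma(\mathbf w_r^\top\mathbf x))_{r=1}^m$, the network of [1] is

$$f(\mathbf W,\mathbf a,\mathbf x)=\phi_{\mathbf W}(\mathbf x)^\top\mathbf A\mathbf a,\qquad \mathbf A=\frac1N\sum_{\mathbf q\in\mathbf Q}\phi_{\mathbf W(0)}(\mathbf q)\phi_{\mathbf W(0)}(\mathbf q)^\top.\tag{1}$$

It starts from $\mathbf a(0)=0$ and i.i.d. $\mathbf w_r(0)\sim\mathcal N(0,\kappa^2\mathbf I_d)$, $\kappa\in(0,1)$, independent of $\mathbf S$ and $\mathbf Q$. Both layers are trained by GD with a fixed step size $\eta\in(0,1)$. The network after $t$ steps is $f_t$.

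**Generation of the Sample Q.** A *generator* is a probability measure $\nu$ on $\mathcal X$. The sample $\mathbf Q$ consists either of $N$ independent draws from $\nu$, or, as in [1], of $\mathbf S$ together with $N-n$ such draws. In Theorems 1(a) and 2(a), $\nu$ may be trained on $\mathbf S$. The probability that it violates the stated distance bound is then added to the failure probability.

Put $\Psi_0=n^{-(3d+6)/(4d+5)}$. We always assume that the training horizon $\bar T$ and the sizes $m,N$ satisfy

$$\frac{C_0}{\Psi_0}\le\bar T\le n^{c_0},\qquad \frac m{\log m}\ge C_0\bar T^4,\qquad N\ge C_0\bar T^4\log n,\tag{2}$$

where $c_0$ is any fixed exponent and $C_0$ is a large constant. For $\bar T\asymp\varepsilon_n^{-2}$, the size conditions of [1, Theorem 1] imply those in (2), up to constants.

### 2.2. Kernel and Target Function for Nonparametric Regression

If $\varphi$ is the angle between $\mathbf x$ and $\mathbf x'$, the kernel of the network without attention is

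$$K(\mathbf x,\mathbf x')=\mathbb E\,\sigma(\mathbf w^\top\mathbf x)\sigma(\mathbf w^\top\mathbf x')=\kappa^2\Big(\frac{\mathbf x^\top\mathbf x'}2+\frac{\sin\varphi-\varphi\cos\varphi}{2\pi}\Big).\tag{3}$$

Let $\mathcal H=\mathcal H_K$ be its RKHS and $K_{\mathbf x}=K(\cdot,\mathbf x)$. Since $K(\mathbf x,\mathbf x)\le1/2$, we have $\|g\|_\infty\le\|g\|$. For a probability measure $\mu$, put $T_\mu u=\int K_{\mathbf x}u(\mathbf x)\,d\mu(\mathbf x)$. On $\mathcal H$ this is a positive operator with trace $\kappa^2/2$, and $\langle f,T_\mu g\rangle=\int fg\,d\mu$. Its eigenvalues in decreasing order are $\lambda_j(T_\mu)$, and $\lambda_j=\lambda_j(T_P)$.

The target class and the critical rate of [1] are given by

$$\mathcal F_P=[\mathcal H_K]^3(\mu_0)=\{T_Pg^*:\|g^*\|\le\mu_0\},\qquad \varepsilon_n^4=\frac{\sigma_0^2}n\sum_j\min\{\lambda_j^3,\varepsilon_n^2\},\quad\varepsilon_n>0.$$

A distribution is *regular* if its density $p$ with respect to $\tau$ satisfies $p(-\mathbf x)=p(\mathbf x)$ and lies between two positive constants. For regular $P$, Lemma 9 gives $\lambda_j\asymp j^{-\beta}$ with $\beta=(d+2)/(d-1)$. (The exponent $d/(d-1)$ quoted in [1] belongs to the tangent kernel with a first-layer term, not to (3).) Under this decay, $\varepsilon_n^2\asymp n^{-3\beta/(3\beta+1)}=\Psi_0$, which is the minimax rate on $\mathcal F_P$ [7].

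We also use $\mathrm{MMD}(\nu,P)=\|T_\nu-T_P\|_{\rm HS}$, the maximum mean discrepancy for the kernel $K^2$. From $T_\mu=\int K_{\mathbf x}\otimes K_{\mathbf x}\,d\mu$ and $\|K_{\mathbf x}-K_{\mathbf x'}\|\le\|\mathbf x-\mathbf x'\|$ we get

$$\mathrm{MMD}(\nu,P)\le\min\{\mathrm{TV}(\nu,P),\sqrt2\,W_1(\nu,P)\}.\tag{4}$$

## 3. Main Results

All results assume (2) and a fixed $d\ge3$. The first places no condition on $P$.

**Theorem 1.**

*(a) Let $P$ be arbitrary, $f^*\in\mathcal F_P$, $\mathrm{MMD}(\nu,P)\le\delta$ and $\bar T\ge\varepsilon_n^{-2}$. For $t=\lfloor(\varepsilon_n^2+8\delta^3)^{-1}\rfloor$, with probability at least $1-\mathcal O(1/n)-e^{-n\varepsilon_n^2}$,*

$$\|f_t-f^*\|_P^2\lesssim\varepsilon_n^2+\delta^3.$$

*(b) For every $n$ and $\delta\in(0,1/2]$ there are $P$, $\nu$ and $f^*\in\mathcal F_P$ such that $P$ has a density, $\lambda_j\asymp j^{-\beta}$, $\mathrm{TV}(\nu,P)\le\delta$, and with probability $1-\mathcal O(1/n)$,*

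$$\min_{t\le\bar T}\|f_t-f^*\|_P^2\gtrsim\varepsilon_n^2+\delta^3.$$

**The distribution-free tolerance is $\varepsilon_n^{2/3}$.** By (4), the rate of [1] survives a generator error of this order in MMD, TV or $W_1$. Part (b) shows that no larger tolerance is possible, even under polynomial eigenvalue decay. Resampling the training features is always accurate enough, because $\mathrm{MMD}(P_n,P)\lesssim\sqrt{\log n/n}$ with high probability, while $\varepsilon_n^{2/3}\gtrsim n^{-1/3}$.

Regular distributions tolerate more, and the answer depends on the distance. Assign to a distance $D$ the exponent

$$b=d\ \text{ for }W_1,\qquad b=d-1\ \text{ for TV},\qquad b=\tfrac{d-1}2\ \text{ for }H,\ \sqrt{\mathrm{KL}(\nu\|P)}\ \text{ or }\sqrt{\chi^2(\nu\|P)},$$

and define

$$\Psi_b(n,\delta)=n^{-\frac{3d+6}{4d+5}}+\frac1n\,(n\delta^2)^{\frac{d-1}{4d+2-2b}}+\delta^{\frac{3d+3}b}.\tag{5}$$

**Theorem 2.** *Let $P$ be regular, let $D$ be one of these distances, and let $\delta\in(0,1]$.*

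*(a) If $\bar T\ge n^{4/3}$, there is a deterministic step $t\le\bar T$ such that, for every $\nu$ with $D(\nu,P)\le\delta$ and every $f^*\in\mathcal F_P$, with probability $1-\mathcal O(1/n)$,*

$$\|f_t-f^*\|_P^2\lesssim\Psi_b(n,\delta).$$

*(b) There are $\nu$ with $D(\nu,P)\le\delta$ and $f^*\in\mathcal F_P$ such that, with probability $1-\mathcal O(1/n)$,*

$$\min_{t\le\bar T}\|f_t-f^*\|_P^2\gtrsim\Psi_b(n,\delta).$$

**The three regimes of Theorem 2.** The minimax rate is guaranteed exactly when $\delta\lesssim n^{-(2b+3)/(8d+10)}$. Between this level and $n^{-b/(4d+2)}$, the second term of (5) dominates. A worst generator then under-samples a small pair of caps, and the network must train longer to remove the resulting artifact. For larger $\delta$, a worst generator omits the caps entirely, and the risk has a floor that does not depend on $n$.

GD with the kernel $K$ needs no sample $\mathbf Q$ and attains $\Psi_0$ on the same class [7]. So once $\delta$ exceeds the threshold by a power of $n$, attention can be polynomially worse than no attention.

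**Table 1:** Guarantees for the network (1). The last column gives the order of the largest generator error that always preserves the rate $\varepsilon_n^2$.

| Result | $P$ | Generator error | Risk | Tolerance |
|---|---|---|---|---|
| [1, Theorem 1] | continuous | none | $\mathcal O(\varepsilon_n^2)$ | not studied |
| Theorem 1 | arbitrary | MMD, TV or $W_1$ | $\mathcal O(\varepsilon_n^2+\delta^3)$, tight | $\varepsilon_n^{2/3}$ |
| Theorem 2 | regular | $W_1$ | $\Theta(\Psi_d)$ | $n^{-\frac{2d+3}{8d+10}}$ |
| Theorem 2 | regular | TV | $\Theta(\Psi_{d-1})$ | $n^{-\frac{2d+1}{8d+10}}$ |
| Theorem 2 | regular | $H$, $\sqrt{\rm KL}$, $\sqrt{\chi^2}$ | $\Theta(\Psi_{(d-1)/2})$ | $n^{-\frac{d+2}{8d+10}}$ |

Theorem 2 concerns the worst generator at a given distance. The next theorem treats each fixed generator individually.

**Theorem 3.** *Let $P$ and $\nu$ be regular and independent of $n$. Let $\bar T\ge n^{4/3}$ and $0<\gamma\le(d+2)/2$. The following are equivalent.*

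*(i) $dP/d\nu\in B^\gamma_{2,\infty}$.*

*(ii) There is $M<\infty$ such that, for all large $n$ and each $f^*\in\mathcal F_P$, with probability at least $1/2$,*

$$\min_{t\le\bar T}\|f_t-f^*\|_P^2\le M\,n^{-\frac{2d+4+2\gamma}{3d+3+2\gamma}}.$$

*Under (i), this bound holds at a deterministic step with probability $1-\mathcal O(1/n)$. In particular, the minimax rate $\Psi_0$ is attained if and only if $dP/d\nu\in B^{(d+2)/2}_{2,\infty}$.*

A fixed generator can therefore be far from $P$ and harmless, or have a density ratio arbitrarily close to $1$ and change the exponent. If the density of $P$ is not in $B^{(d+2)/2}_{2,\infty}$, every fixed regular generator with a $C^\infty$ density loses the minimax rate.

## 4. Conclusion

We have determined how accurate the attention sample must be for the guarantee of [1] to hold, and the worst-case risk when it is less accurate. The lower bounds concern the network (1) in the regime (2). They do not apply to all estimators, or to narrow networks whose first layer moves appreciably. The stopping times in the upper bounds use $\delta$ or $\gamma$.

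## References

[1] Y. Yang. Sharp generalization for shallow neural networks with channel attention.

[2] Y. Yang and P. Li. Sharp generalization for nonparametric regression in interpolation space by shallow over-parameterized neural networks with channel attention. arXiv:2611.01642, 2026.

[3] A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[4] G. Raskutti, M. J. Wainwright, and B. Yu. Early stopping and non-parametric regression: an optimal data-dependent stopping rule. *JMLR*, 15, 2014.

[5] Y. Li, Z. Yu, G. Chen, and Q. Lin. On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. *JMLR*, 25, 2024.

[6] A. Ali et al. XCiT: Cross-covariance image transformers. *NeurIPS*, 2021.

[7] G. Blanchard and N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*, 18, 2018.

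[8] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

[9] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 2000.

[10] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 6, 1955.

[11] R. Bhatia and L. Elsner. The Hoffman–Wielandt inequality in infinite dimensions. *Proc. Indian Acad. Sci. Math. Sci.*, 104, 1994.

[12] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18, 2017.

[13] A. Neubauer. On converse and saturation results for Tikhonov regularization of linear ill-posed problems. *SIAM J. Numer. Anal.*, 34, 1997.

[14] R. Andreev. Tikhonov and Landweber convergence rates: characterization by interpolation spaces. arXiv:1503.05742, 2015.

[15] T. Hohage and F. Weidling. Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods. *SIAM J. Numer. Anal.*, 55, 2017.

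[16] R. Zhai, R. Pukdee, R. Jin, M.-F. Balcan, and P. Ravikumar. Spectrally transformed kernel regression. *ICLR*, 2024.

[17] C. Ma, R. Pathak, and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*, 51, 2023.

[18] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7, 2007.

[19] Y. Yao, L. Rosasco, and A. Caponnetto. On early stopping in gradient descent learning. *Constr. Approx.*, 26, 2007.

## Appendix A. Training by Gradient Descent

Write $\phi_t=\phi_{\mathbf W(t)}$ and $\mathbf u_t=(f_t(\mathbf x_i)-y_i)_{i=1}^n$. With $\mathbf A$ held fixed, GD on the loss $\frac12\|\mathbf u_t\|_n^2$ reads

$$\begin{aligned}\mathbf a(t+1)&=\mathbf a(t)-\frac\eta n\sum_iu_{t,i}\,\mathbf A\phi_t(\mathbf x_i),\\ \mathbf w_r(t+1)&=\mathbf w_r(t)-\frac{\eta\,[\mathbf A\mathbf a(t)]_r}{n\sqrt m}\sum_iu_{t,i}\,\mathbb 1\{\mathbf w_r(t)^\top\mathbf x_i\ge0\}\,\mathbf x_i.\end{aligned}\tag{6}$$

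## Appendix B. Roadmap of Proofs

### B.1. Kernel Iterations and Kernel Complexity

The generator induces the kernel $K_\nu(\mathbf x,\mathbf x')=\langle T_\nu K_{\mathbf x},T_\nu K_{\mathbf x'}\rangle$. GD with this kernel, and its population version, start from $g_0=g_0^\circ=0$ and follow

$$h_t=T_\nu g_t,\qquad g_{t+1}=g_t-\frac\eta n\sum_i(h_t(\mathbf x_i)-y_i)\,T_\nu K_{\mathbf x_i},\tag{7}$$

$$r_t=T_\nu g_t^\circ-f^*,\qquad g_{t+1}^\circ=g_t^\circ-\eta\,T_\nu T_Pr_t.\tag{8}$$

Let $G=T_\nu^2T_P$, the integral operator of $K_\nu$ on $L^2(P)$. Then $r_t=-(I-\eta G)^tf^*$, so the *bias* $B(t)=\|r_t\|_P$ is nonincreasing.

On $\mathcal H$, put $\Sigma=T_\nu T_PT_\nu$ and $\Sigma_n=T_\nu T_{P_n}T_\nu$. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\Sigma_n$. With $[f]_\lambda^2=\|f\|_P^2+\lambda\|f\|^2$, define the effective dimension and the approximation error by

$$\mathcal D(t)=\sum_j\min\{1,ts_j\},\qquad \mathcal A(\lambda)=\min_{g\in\mathcal H}\big\{[T_\nu g-f^*]_\lambda^2+\lambda^3\|g\|^2\big\}.$$

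Call an integer $t\in[1,n^{4/3}]$ *admissible* if $T_\nu\preceq\Lambda(T_P+t^{-1/3})$, where $\Lambda$ is a fixed constant. If $P$ and $\nu$ are regular, every such integer is admissible.

### B.2. Key Results and Proof Strategies

The first step replaces the network by (7).

**Theorem 4.** *For all $P$, $\nu$ and $f^*\in\mathcal F_P$, with probability $1-\mathcal O(1/n)$, $\max_{t\le\bar T}\|f_t-h_t\|_\infty\le\bar T^{-1/2}$.*

The next two theorems bound the risk of $h_t$ from both sides.

**Theorem 5.** *Let $t$ be admissible, $\lambda=t^{-1/3}$ and $x>0$. Then $B(t)^2+\|g_t^\circ\|^2/t\lesssim\mathcal A(\lambda)$. With probability at least $1-\mathcal O(1/n)-e^{-x}$,*

$$\|h_t-f^*\|_P^2\lesssim B(t)^2+\frac{\log^3n}{n\lambda^2}\mathcal A(\lambda)+\frac{\mathcal D(t)+x}n\lesssim\mathcal A(\lambda)+\frac{\mathcal D(t)+x}n.\tag{9}$$

**Theorem 6.** *Let $P$ and $\nu$ be regular. Then $\mathcal A(\lambda)\lesssim\lambda^2$ for all $\lambda>0$. For every integer $t_1\in[\sqrt n,n^{4/3}]$, with probability $1-\mathcal O(1/n)$,*

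$$\min_{t\le\bar T}\|h_t-f^*\|_P\ge\min\Big\{B(t_1),\ c\sqrt{t_1^{1/(3\beta)}/n}\Big\}-C\sqrt{\log^3n/n}.\tag{10}$$

It remains to estimate $\mathcal A$ and $B$. For the upper bounds, we correct the coefficient $g^*$ to absorb the low frequencies of the generator error.

**Lemma 7.** *Let $R=(T_P+\lambda)^{-1/2}$ and $\Delta=T_\nu-T_P$. If $\|R\Delta R\|\le1/2$, then $T_\nu\preceq\frac32(T_P+\lambda)$ and $\mathcal A(\lambda)\lesssim\lambda^3+\lambda^2\|R\Delta\|^2$.*

For the lower bounds, fix $\mathbf z\in\mathcal X$ and let $\pi_{\mathbf z}$ be the orthogonal projection onto $\mathbf z^\perp$. For $0<r\le1/4$ and $\theta\in[0,1]$, put

$$E_i=\{\mathbf x:(i-1)r\le\|\pi_{\mathbf z}\mathbf x\|<ir\},\qquad d\nu_{\theta,r}=\Big(1-\theta\mathbb 1_{E_1}+\theta\frac{P(E_1)}{P(E_2)}\mathbb 1_{E_2}\Big)dP.$$

This generator moves a fraction $\theta$ of the mass of two antipodal caps to the surrounding rings. Let $f_P^*=T_Pc_*$, where $c_*>0$ is the constant function of RKHS norm $\mu_0$.

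**Lemma 8.** *Let $P$ be regular and $\nu=\nu_{\theta,r}$. For every $g\in\mathcal H$,*

$$\theta\lesssim r^{-(3d+3)/2}\,\|T_\nu g-f_P^*\|_P+(1-\theta)\,r^{3/2}\|g\|.\tag{11}$$

Thus the missing mass can be compensated only by a coefficient of large norm, and not at all when $\theta=1$. GD needs many steps to build such a coefficient, and (10) charges for those steps.

## Appendix C. Mathematical Tools

We use the following standard results.

**(C1)** The mean of $k$ i.i.d. Hilbert space valued variables of norm at most $1$ is within $x$ of its expectation with probability at least $1-2e^{-kx^2/8}$ [8]. Hence the event

$$\Omega=\{\|T_{P_n}-T_P\|_{\rm HS}\le\omega\},\qquad\omega=\sqrt{8\log n/n},$$

has probability at least $1-2/n$.

**(C2)** For i.i.d. standard Gaussians $\xi_j$ and weights $a_j\in[0,1]$, we have $\Pr[\sum a_j\xi_j^2>2\sum a_j+3x]\le e^{-x}$ and $\Pr[\sum_{j\le k}\xi_j^2\le k/2]\le e^{-k/16}$ [9].

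**(C3)** For a centered finite-dimensional Gaussian vector $Z$ in a Hilbert space and a fixed vector $v$, $\Pr[\|v+Z\|\le x]\le\Pr[\|Z\|\le x]$ [10].

**(C4)** For positive Hilbert–Schmidt operators $X,Y$, we have $\sum_j(\lambda_j(X)-\lambda_j(Y))^2\le\|X-Y\|_{\rm HS}^2$ [11]. The product inequality for singular values gives $s_{3j-2}\le\lambda_j(T_\nu)^2\lambda_j(T_{P_n})$.

**(C5)** The operator $T_\tau$ multiplies spherical harmonics of degree $\ell$ by a number $\zeta_\ell$. Here $\zeta_\ell=0$ for odd $\ell\ge3$, and $\zeta_\ell\asymp(1+\ell)^{-(d+2)}$ otherwise [12, Appendix D]. In particular, the odd elements of $\mathcal H$ are the linear functions. An orthonormal basis $(Y_{\ell j})_j$ of degree $\ell$ satisfies, at every point, $\sum_jY_{\ell j}^2=N_\ell\asymp(1+\ell)^{d-2}$ and $\sum_j\|\nabla Y_{\ell j}\|^2=\ell(\ell+d-2)N_\ell$.

**Lemma 9.**

*(a) Every probability measure $\mu$ has $\lambda_j(T_\mu)\lesssim j^{-\beta}$, with $\asymp$ if $\mu$ is regular. Consequently $\mathcal D(t)\lesssim t^{1/(3\beta)}$.*

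*(b) For regular $P$, $L\ge1$, $\lambda=L^{-(d+2)}$ and $f\in\mathcal H$, we have $\|f\|_\infty+L^{-1}\mathrm{Lip}(f)\lesssim L^{(d-1)/2}[f]_\lambda$.*

*(c) For all $P,\nu$, all $g\in\mathcal H$ and every smooth even $\psi$,*

$$\Big|\int\psi g\,d\nu-c_*\int\psi\,dP\Big|\lesssim\|T_\nu g-f_P^*\|_\tau\,\|\psi\|_{H^{d+2}},$$

*where $H^{d+2}$ is the Sobolev space on $\mathcal X$.*

**Proof.** (a) The projection $\Pi_L$ is orthogonal in $\mathcal H$ and has rank $k\asymp L^{d-1}$ there. By Ky Fan's maximum principle and (C5),

$$k\lambda_{2k}(T_\mu)\le\sum_{j>k}\lambda_j(T_\mu)\le\int\|(I-\Pi_L)K_{\mathbf x}\|^2d\mu=\sum_{\ell>L}\zeta_\ell N_\ell\lesssim L^{-3}.$$

This is the upper bound. For regular $\mu$ we also have $T_\mu\succeq cT_\tau$. By (C4), $s_j\lesssim j^{-3\beta}$, which bounds $\mathcal D(t)$.

(b) Expand $f$ in spherical harmonics. By Cauchy–Schwarz and (C5), the square of the left side is at most a constant times

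$$[f]_\lambda^2\sum_{\ell\ge1}\ell^{d-2}(1+\ell/L)^2\min\{1,(L/\ell)^{d+2}\}\lesssim L^{d-1}[f]_\lambda^2.$$

(c) By (C5), $\psi=T_\tau v$ with $\|v\|_\tau\lesssim\|\psi\|_{H^{d+2}}$. By Fubini's theorem, the difference on the left equals $\int(T_\nu g-f_P^*)\,v\,d\tau$. ∎

The last tool is classical in regularization theory [13, 14].

**Lemma 10.** *Let $X$ be an injective positive self-adjoint contraction on a Hilbert space, and let $0<\alpha<1$. For a vector $u$, the following are equivalent, with comparable constants:*

1. $\|\mathbb 1_{(0,x]}(X)u\|\lesssim x^\alpha$ *for all $x>0$;*
2. $\inf_v\{\|u-Xv\|+x\|v\|\}\lesssim x^\alpha$ *for all $x>0$;*
3. $\|(I-\eta X)^tu\|\lesssim(1+t)^{-\alpha}$ *for all integers $t\ge0$.*

**Proof.** The first quantity is at most the second. It is also at most $(1-\eta)^{-1}$ times the third at $t=\lfloor1/x\rfloor$. Conversely, assume property 1. Summing over dyadic spectral intervals gives property 3, and gives property 2 with $v=X^{-1}\mathbb 1_{(x,1]}(X)u$. ∎

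## Appendix D. Difference from Existing Kernel Learning Theory

The closest works are [1], its extension to higher kernel powers [2], and the spectrally transformed kernels of Zhai et al. [16]. All three use unlabeled data from $P$ itself. Under covariate shift [17], the labeled sample has the wrong distribution and the kernel is fixed, so a bounded density ratio leaves the exponent unchanged. Here the labeled sample is correct and the kernel is wrong, and Theorem 3 shows that a bounded ratio can change the exponent.

Several ingredients are borrowed. Theorem 4 follows the decomposition of [1] into a kernel iterate and a uniformly small remainder, with the errors filtered through the iteration as in [2]. Regularized operator comparisons and the population iteration are standard [18, 19]. Besov characterizations of convergence rates for a given operator appear in [15]. The new parts are the sharp dependence on the generator error, the examples that attain it for all stopping rules, and the resulting criterion on the density ratio.

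## Appendix E. Detailed Proofs

### E.1. Proofs of the Main Results

By Theorem 4, it suffices to prove each statement for $h_t$. Indeed, $1/\bar T$ is at most a constant times each claimed upper bound. Each claimed lower bound is at least $c\Psi_0$ with $c$ independent of $C_0$, while $1/\bar T\le\Psi_0/C_0$.

**Proof of Theorem 1(a).** If $t=0$, then $\varepsilon_n^2+8\delta^3>1$ and the claim is trivial. Assume $t\ge1$.

The trace of $T_P$ is $\kappa^2/2$, so Lemma 9(a) gives $\lambda_1\gtrsim1$. Hence $\varepsilon_n^2\gtrsim1/n$ and $t\lesssim n$. Put $\lambda=t^{-1/3}$. Then $\lambda\ge2\delta$, $\lambda\ge2\omega$ and $\lambda^3\lesssim\varepsilon_n^2+\delta^3$. We have $\|R\Delta R\|\le\delta/\lambda\le1/2$ and $\|R\Delta\|^2\le\delta^2/\lambda\le\lambda$. By Lemma 7, $t$ is admissible and $\mathcal A(\lambda)\lesssim\lambda^3$.

Let $e_j$ be the larger of $|\lambda_j(T_\nu)-\lambda_j|$ and $|\lambda_j(T_{P_n})-\lambda_j|$. On $\Omega$, (C4) gives $\sum_je_j^2\le\delta^2+\omega^2\le\lambda^2$ and $s_{3j-2}\le4\lambda_j^3+4e_j^3$. Since $t\le\varepsilon_n^{-2}$,

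$$\mathcal D(t)\le12\sum_j\min\{1,\lambda_j^3/\varepsilon_n^2\}+12\,t\sum_je_j^3\le12\,n\varepsilon_n^2/\sigma_0^2+12.$$

Now apply (9) with $x=n\varepsilon_n^2$. ∎

**Proof of Theorem 1(b).** We first give an example with risk of order at least $\Psi_0$, for any regular $P$ and $\nu=P$. Take $j=\lceil n^{1/(3\beta+1)}\rceil$ and $t_1=\lfloor\lambda_j^{-3}\rfloor$. Let $f^*=T_Pg^*$, where $g^*$ is an eigenfunction for $\lambda_j$ of norm $\mu_0$. Then

$$B(t_1)^2=\mu_0^2\lambda_j^3(1-\eta\lambda_j^3)^{2t_1}\asymp\Psi_0\asymp t_1^{1/(3\beta)}/n,$$

and (10) gives the lower bound $c\Psi_0$. With $P=\tau$, this settles the case $\delta^3\le\Psi_0$.

If $\delta^3>\Psi_0$, take $r=1/4$, let $\nu$ be uniform on $E_1^c$, and put $P=(1-\delta)\nu+\delta\tau$. Then $\mathrm{TV}(\nu,P)\le\delta$. Fix a smooth even $\psi$ supported in $E_1$ with $\int\psi\,d\tau=1$. By Lemma 9(c) and $P\ge\delta\tau$, every $g\in\mathcal H$ satisfies

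$$c_*\delta\lesssim\|T_\nu g-f_P^*\|_\tau\le\delta^{-1/2}\|T_\nu g-f_P^*\|_P.$$

Thus $\|h_t-f_P^*\|_P^2\gtrsim\delta^3$ for all $t$.

It remains to check the eigenvalue decay. Equip $\Pi_L\mathcal H$, of dimension $k\asymp L^{d-1}$, with the $L^2(\tau)$ norm. On this space the form $\int_{E_1^c}f^2d\tau$ has eigenvalues in $[0,1]$, and its trace is $k\,\tau(E_1^c)$ by (C5). So on a subspace of dimension at least $ck$, we have $\|f\|_P^2\gtrsim\|f\|_\tau^2\gtrsim L^{-(d+2)}\|f\|^2$. With Lemma 9(a), this gives $\lambda_j\asymp j^{-\beta}$ uniformly in $\delta$. Hence $\varepsilon_n^2\asymp\Psi_0<\delta^3$. ∎

**Proof of Theorem 2(a).** Since $H^2\le\mathrm{KL}\le\chi^2$, it suffices to treat $W_1$, TV and $H$. In these three cases, $|\int F\,d(\nu-P)|$ is at most

$$\delta\,\mathrm{Lip}(F),\qquad2\delta\|F\|_\infty,\qquad2\delta\|F\|_P+\delta^2\|F\|_\infty,$$

respectively. The last bound uses $d\nu-dP=2\sqrt{dP}(\sqrt{d\nu}-\sqrt{dP})+(\sqrt{d\nu}-\sqrt{dP})^2$.

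Let $L\ge1$ and $\lambda=L^{-(d+2)}$. The norm $\|R\Delta R\|$ is the supremum of $|\int F\,d(\nu-P)|$ over $F=ff'$ with $[f]_\lambda,[f']_\lambda\le1$. By Lemma 9(b), such $F$ satisfy

$$\mathrm{Lip}(F)\lesssim L^d,\qquad\|F\|_\infty\lesssim L^{d-1},\qquad\|F\|_P\lesssim L^{(d-1)/2}.$$

The norm $\|R\Delta\|$ is the same supremum with $\|f'\|\le1$ in place of $[f']_\lambda\le1$. Then $\|f'\|_\infty+\mathrm{Lip}(f')\lesssim1$ by Lemma 9(b) at $L=1$, so all three bounds improve by the factor $L^{(d-1)/2}$. Hence, whenever $\delta L^b\le1$,

$$\|R\Delta R\|\lesssim\delta L^b,\qquad\|R\Delta\|\lesssim\delta L^{b-(d-1)/2}.$$

For a small constant $c_1\le1$, define

$$L_0=n^{\frac1{4d+5}},\qquad L_1=(n\delta^2)^{\frac1{4d+2-2b}},\qquad L_2=(c_1/\delta)^{1/b}.$$

Let $1\le L\le L_2$ and $t=\lfloor L^{3d+6}\rfloor$. Applying the preceding bounds at $t^{1/(3d+6)}\in[L/2,L]$, Lemma 7 gives

$$\mathcal A(t^{-1/3})\lesssim L^{-(3d+6)}+\delta^2L^{2b-3d-3}.\tag{12}$$

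The three terms of (5) can be written as

$$\Psi_0=\frac{L_0^{d-1}}n=L_0^{-(3d+6)},\qquad\Psi^{(1)}=\frac{L_1^{d-1}}n=\delta^2L_1^{2b-3d-3},\qquad\Psi^{(2)}\asymp L_2^{-(3d+3)}\asymp\delta^2L_2^{2b-3d-3}.\tag{13}$$

If $L_2<1$, then $\Psi^{(2)}\gtrsim1$ and $t=0$ works. Otherwise take $L=\min\{\max\{L_0,L_1\},L_2\}$. Since

$$\min\{L_1,L_2\}^{4d+2}\le L_1^{4d+2-2b}L_2^{2b}\le n,\tag{14}$$

we have $t\le n^{(3d+6)/(4d+2)}\le n^{4/3}$, so $t$ is admissible. By (9) with $x=\log n$, Lemma 9(a) and (12), the risk is at most a constant times

$$L^{-(3d+6)}+\delta^2L^{2b-3d-3}+\frac{L^{d-1}+\log n}n.$$

Note that $2b<3d+3$. By (13), the last term is $\lesssim\Psi_0+\Psi^{(1)}$. The first two terms are at most $\Psi_0+\Psi^{(1)}$ if $L=\max\{L_0,L_1\}$, and are $\lesssim\Psi^{(2)}$ if $L=L_2$. ∎

**Proof of Theorem 2(b).** We have $P(E_1)\asymp P(E_2)\asymp r^{d-1}$. Since $P$ is even, $\nu_{\theta,r}$ is obtained by moving mass a distance $\mathcal O(r)$ within each hemisphere. So $\mathrm{TV}\lesssim\theta r^{d-1}$, $W_1\lesssim\theta r^d$ and $\chi^2\lesssim\theta^2r^{d-1}$. In every case,

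$$D(\nu_{\theta,r},P)\le C_1\theta r^b$$

for a constant $C_1\ge4^b$.

Let $M\ge4$ be a constant chosen below. By (13), $\Psi^{(1)}\le\Psi_0$ if $L_1<L_0$, and $\Psi^{(1)}\lesssim\Psi^{(2)}$ if $L_1>L_2/(2M)$. It therefore suffices to give the following three examples.

*The term $\Psi_0$.* Use the first example in the proof of Theorem 1(b).

*The term $\Psi^{(2)}$.* Take $\theta=1$, $r=(\delta/C_1)^{1/b}$ and $f^*=f_P^*$. By (11), $\|h_t-f^*\|_P^2\gtrsim r^{3d+3}\asymp\Psi^{(2)}$ for all $t$.

*The term $\Psi^{(1)}$, when $L_0\le L_1\le L_2/(2M)$.* Take $f^*=f_P^*$ and

$$r=\frac1{ML_1},\qquad\theta=\frac{\delta(ML_1)^b}{C_1}\le\frac12,\qquad t_1=\lfloor L_1^{3d+6}\rfloor.$$

Then $\nu=\nu_{\theta,r}$ is regular and $D(\nu,P)\le\delta$. By $L_1\ge L_0$ and (14), $t_1\in[\sqrt n,n^{4/3}]$. Also $\delta^2L_1^{2b+3}=L_1^{4d+5}/n\ge1$. So Theorem 5 and (12) give

$$\|g_{t_1}^\circ\|^2\lesssim1+\delta^2L_1^{2b+3}\lesssim\delta^2L_1^{2b+3},\qquad\text{and hence}\qquad r^{3/2}\|g_{t_1}^\circ\|\lesssim M^{-b-3/2}\,\theta.$$

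These constants do not depend on $M$. For $M$ large enough, the last term of (11) with $g=g_{t_1}^\circ$ is absorbed into the left side. This leaves

$$B(t_1)^2\gtrsim\theta^2r^{3d+3}\asymp\delta^2L_1^{2b-3d-3}=\Psi^{(1)}.$$

Since also $t_1^{1/(3\beta)}/n\asymp\Psi^{(1)}\ge\Psi_0$, the claim follows from (10). ∎

**Proof of Theorem 3.** In this proof, constants may depend on $P$, $\nu$ and $\gamma$. Put $\rho=dP/d\nu$, $q=d\nu/d\tau$ and $\alpha=\gamma/(d+2)\in(0,1/2]$. We first show that, for even $g^*\in\mathcal H$ and $f^*=T_Pg^*$,

$$B(t)\lesssim(1+t)^{-(1+\alpha)/3}\quad\Longleftrightarrow\quad u:=\rho g^*\in B^\gamma_{2,\infty},\tag{15}$$

with comparable constants.

Work on even functions. There $T_\tau$, $T_\nu$ and $G$ are injective by (C5). They are positive and self-adjoint in $L^2(\tau)$, $L^2(\nu)$ and $L^2(P)$, respectively, and these three norms are equivalent. Moreover,

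$$f^*=T_\nu u,\qquad Gv=T_\nu^3(\rho v),\qquad T_\nu v=T_\tau(qv).$$

Property 2 of Lemma 10 is unaffected by passing to an equivalent norm, or by multiplying $v$ by $\rho$ or $q$. So Lemma 10 lets us replace $G$ by $T_\nu^3$, and the left side of (15) is equivalent to

$$\|\mathbb 1_{(0,x]}(T_\nu)\,T_\nu u\|_\nu\lesssim x^{1+\alpha}.$$

By dyadic summation, this is equivalent to $\|\mathbb 1_{(0,x]}(T_\nu)u\|_\nu\lesssim x^\alpha$. A second use of Lemma 10 replaces $\nu$ by $\tau$. By (C5), with $x\asymp L^{-(d+2)}$, the resulting condition is $u\in B^\gamma_{2,\infty}$. This proves (15).

*(i) implies (ii).* For even $g^*$ with $\|g^*\|\le\mu_0$, write

$$\rho g^*-(\Pi_L\rho)(\Pi_Lg^*)=\rho\,(g^*-\Pi_Lg^*)+(\rho-\Pi_L\rho)\,\Pi_Lg^*.$$

Since $\|\Pi_Lg^*\|_\infty\le\mu_0$, the $L^2(\tau)$ norm of this function is $\lesssim L^{-(d+2)/2}+L^{-\gamma}$. The subtracted product has degree at most $2L$. So $\rho g^*\in B^\gamma_{2,\infty}$, uniformly in $g^*$.

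The odd part of a general $g^*$ is linear, and so is its image under $T_P$. The operator $G$ maps the finite-dimensional space of linear functions injectively into itself, so this part of the bias decays geometrically. Thus the left side of (15) holds uniformly over $\mathcal F_P$.

Take $L=n^{1/(3d+3+2\gamma)}$ and $t=\lfloor L^{3d+6}\rfloor\le n^{5/4}$. The first bound in (9), with $\mathcal A(\lambda)\lesssim\lambda^2$ and $x=\log n$, gives

$$\|h_t-f^*\|_P^2\lesssim L^{-(2d+4+2\gamma)}+\frac{L^{d-1}+\log^3n}n\lesssim n^{-\frac{2d+4+2\gamma}{3d+3+2\gamma}}.$$

*(ii) implies (i).* Take $f^*=f_P^*$, the same $L$, and $t_1=\lfloor(M'L)^{3d+6}\rfloor$. Choose the constant $M'$ so that the second entry of the minimum in (10) is at least $3\sqrt M\,L^{-(d+2+\gamma)}$. For large $n$ we have $t_1\in[\sqrt n,n^{4/3}]$, and the events in (ii), (10) and Theorem 4 intersect. Therefore

$$B(t_1)\le2\sqrt M\,L^{-(d+2+\gamma)}\lesssim t_1^{-(1+\alpha)/3}.$$

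The function $B$ is nonincreasing and does not depend on $n$, and consecutive values of $t_1$ have bounded ratio. So the left side of (15) holds, and $c_*\rho\in B^\gamma_{2,\infty}$. ∎

### E.2. Proofs of the Key Technical Results

**Proof of Theorem 4.** Let $\widehat K(\mathbf x,\mathbf x')=\phi_0(\mathbf x)^\top\phi_0(\mathbf x')$, and let $\nu_N$ be the empirical distribution of $\mathbf Q$. With probability $1-\mathcal O(1/n)$, for a constant $U\ge2$,

$$\|\mathbf y\|_n\le U/2,\qquad\|\widehat K-K\|_\infty\lesssim\sqrt{\log m/m},\qquad\|T_{\nu_N}-T_\nu\|\lesssim\sqrt{\log n/N}+n/N.$$

The first and third bounds follow from (C2) and (C1). For the second, apply Bernstein's inequality to the sub-exponential summands of $\widehat K$ on a $1/m$-net of $\mathcal X^2$. Then extend to $\mathcal X^2$, using that $K$ is Lipschitz and that $\widehat K$ is Lipschitz in each argument with constant $\|\mathbf W(0)\|_F^2/m$. This constant is at most $2d$ with probability $1-e^{-cm}$.

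On this event $\|\phi_0(\mathbf x)\|\le1$ and $\|\mathbf A\|\le1$. Moreover,

$$\phi_0(\mathbf x)^\top\mathbf A^2\phi_0(\mathbf x')=\iint\widehat K(\mathbf x,\mathbf q)\widehat K(\mathbf q,\mathbf q')\widehat K(\mathbf q',\mathbf x')\,d\nu_N(\mathbf q)\,d\nu_N(\mathbf q').$$

By (2) and $\bar T^2\ge n$, this is uniformly within $\mathcal O(C_0^{-1/2}\bar T^{-2})$ of $K_\nu(\mathbf x,\mathbf x')$.

We prove by induction on $t\le\bar T$ that

$$\|f_t-h_t\|_\infty\le\bar T^{-1/2},\qquad\sup_{\mathbf x}\|\phi_t(\mathbf x)-\phi_0(\mathbf x)\|\le U^2\bar T^2/m\le1.$$

Both hold at $t=0$. Assume they hold for all $s<t$. The iteration (7) does not increase the training loss, so $\|\mathbf u_s\|_n\le\|\mathbf y\|_n+1\le U$. By (6), $\|\mathbf a(s)\|\le2Us$ and $\|\mathbf W(s+1)-\mathbf W(s)\|_F\le2U^2s/\sqrt m$. Summing over $s<t$ gives the second claim.

Define $V:\mathcal H\to(\mathbb R^n,\|\cdot\|_n)$ by $Vg=(T_\nu g)(\mathbf S)$, so that $V^*V=\Sigma_n$. Put $\tilde g_t=-\eta\sum_{s<t}V^*\mathbf u_s$. By (6),

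$$f_t(\mathbf x)=-\frac\eta n\sum_{s<t}\sum_iu_{s,i}\,\phi_t(\mathbf x)^\top\mathbf A^2\phi_s(\mathbf x_i)=(T_\nu\tilde g_t)(\mathbf x)+e_t(\mathbf x),$$

where $\|e_t\|_\infty\le\bar e:=CC_0^{-1/2}/\bar T$. The same holds at earlier times. The difference $z_s=\tilde g_s-g_s$ satisfies

$$z_{s+1}=(I-\eta\Sigma_n)z_s-\eta V^*e_s(\mathbf S).$$

Since $\|\eta(I-\eta\Sigma_n)^jV^*\|\le(j+1)^{-1/2}$, we get $\|z_t\|\le2\sqrt{\bar T}\,\bar e$. Hence $\|f_t-h_t\|_\infty\le3\sqrt{\bar T}\,\bar e\le\bar T^{-1/2}$ for $C_0$ large. ∎

**Proof of Theorem 5.** Condition on $\mathbf S$ and $\nu$, and assume $\Omega$.

*Step 1: comparison of norms.* For $y\ge0$ we have $\lambda y^2\le y^3/(2\Lambda)+4\Lambda^2\lambda^3$. Apply this inequality to the operator $T_\nu$. Admissibility gives $\langle g,T_\nu^3g\rangle\le\Lambda[T_\nu g]_\lambda^2$, and rearranging yields

$$\lambda\|T_\nu g\|^2\lesssim\|T_\nu g\|_P^2+\lambda^3\|g\|^2=\langle g,(\Sigma+t^{-1})g\rangle.\tag{16}$$

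Now $|\langle g,(\Sigma_n-\Sigma)g\rangle|\le\omega\|T_\nu g\|^2$ and $\omega/\lambda\le\omega n^{4/9}\to0$. Hence

$$\tfrac12(\Sigma+t^{-1})\preceq\Sigma_n+t^{-1}\preceq\tfrac32(\Sigma+t^{-1}),\qquad\|(\Sigma_n+t^{-1})^{-1/2}T_\nu\|\lesssim\lambda^{-1/2}.\tag{17}$$

*Step 2: the population iteration.* Let $g$ attain $\mathcal A=\mathcal A(\lambda)$, and put $e=f^*-T_\nu g$. Let $J$ be $T_\nu$ viewed as a map from $\mathcal H$ to $L^2(P)$, so that $J^*J=\Sigma$ and $JJ^*=G$. Then

$$g_s^\circ=\big(I-(I-\eta\Sigma)^s\big)g+\eta\sum_{j<s}(I-\eta\Sigma)^jJ^*e,\qquad r_s=-(I-\eta G)^s(Jg+e).$$

Spectral calculus gives $\|g_s^\circ\|\le\|g\|+\sqrt s\,\|e\|_P$ and $B(s)\le\|g\|/\sqrt{\eta(s+1)}+\|e\|_P$. Also $r_s=T_\nu(g_s^\circ-g)-e$, so (16) controls $\|r_s\|$. For $0\le s\le t$, these bounds give

$$\|g_s^\circ\|^2\lesssim t\mathcal A,\qquad B(s)^2+\lambda\|r_s\|^2\lesssim\frac{t\mathcal A}{s+1}.\tag{18}$$

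The case $s=t$ is the first assertion of the theorem.

*Step 3: the random design.* Let $\bar h_s=T_\nu\bar g_s$ be the iteration (7) with noiseless labels. The difference $z_s=\bar g_s-g_s^\circ$ satisfies

$$z_{s+1}=(I-\eta\Sigma_n)z_s-\eta\,T_\nu(T_{P_n}-T_P)r_s.$$

We have $\|\eta(\Sigma_n+t^{-1})(I-\eta\Sigma_n)^{t-1-s}\|\le2/(t-s)$. With (17) and (18), this gives

$$\|T_\nu z_t\|_P\lesssim\|(\Sigma_n+t^{-1})^{1/2}z_t\|\lesssim\frac\omega\lambda\sum_{s<t}\frac1{t-s}\sqrt{\frac{t\mathcal A}{s+1}}\lesssim\frac{\omega\log n}\lambda\sqrt{\mathcal A}.$$

Since $\bar h_t-f^*=r_t+T_\nu z_t$,

$$\big|\,\|\bar h_t-f^*\|_P-B(t)\,\big|\lesssim\sqrt{\frac{\log^3n}{n\lambda^2}\,\mathcal A}.\tag{19}$$

*Step 4: the noise.* Let $v_j$ be orthonormal eigenvectors of $\Sigma_n$ with $s_j>0$. For every $t$, admissible or not,

$$Z_t:=h_t-\bar h_t=\frac{\sigma_0}{\sqrt n}\sum_j\frac{1-(1-\eta s_j)^t}{\sqrt{s_j}}\,\xi_j\,T_\nu v_j,\tag{20}$$

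where the $\xi_j$ are i.i.d. standard Gaussians. For admissible $t$, (17) and $1-(1-\eta s_j)^t\le\min\{1,ts_j\}$ give

$$\|Z_t\|_P^2\le\frac{4\sigma_0^2}n\sum_j\min\{1,ts_j\}\,\xi_j^2.\tag{21}$$

The first bound in (9) follows from (19), (21) and (C2). The second follows from (18) and $n\lambda^2\ge n^{1/9}$. ∎

**Proof of Theorem 6.** Let $f^*=T_Pg^*$ and $g=(T_\nu+\lambda)^{-1}f^*$. Then

$$\|g\|_\nu^2+\lambda\|g\|^2=\langle g,f^*\rangle=\int gg^*\,dP\lesssim\|g\|_\nu,$$

so $[g]_\lambda\lesssim1$. Since $T_\nu g-f^*=-\lambda g$, we get $\mathcal A(\lambda)\lesssim\lambda^2$. For (10), condition on $\mathbf S$ and assume $\Omega$.

*Steps $t\le t_1$.* The case $t=0$ is immediate. For $t\ge1$, (19) gives

$$\|\bar h_t-f^*\|_P\ge B(t_1)-C\sqrt{\log^3n/n}.$$

By (21), the linear map $\xi\mapsto Z_t$ has norm at most $2\sigma_0/\sqrt n$. So the component of $Z_t$ along $\bar h_t-f^*$ is a centered Gaussian of variance at most $4\sigma_0^2/n$. By a union bound, all these components are $\mathcal O(\omega)$ with probability $1-\mathcal O(1/n)$. This proves the bound for $t\le t_1$.

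*Steps $t>t_1$.* Regularity gives $\Sigma\succeq cT_\nu^3$. By Lemma 9(a), $\Sigma$ has at least $k\asymp t_1^{1/(3\beta)}$ eigenvalues of size $7/t_1$ or more. By (17) at $t_1$, we get $s_k\ge3/t_1$. On the span of $v_1,\dots,v_k$, it follows that

$$\langle g,\Sigma g\rangle\ge\tfrac23\langle g,\Sigma_ng\rangle-\frac{\|g\|^2}{3t_1}\ge\tfrac12\langle g,\Sigma_ng\rangle.$$

Hence the sum $Z_t'$ of the first $k$ terms of (20) satisfies

$$\|Z_t'\|_P^2\ge\frac{\sigma_0^2(1-e^{-3\eta})^2}{2n}\sum_{j\le k}\xi_j^2.$$

Condition on $(\xi_j)_{j>k}$. By (C3) and (C2), for a small constant $c$,

$$\Pr\big[\|h_t-f^*\|_P^2\le ck/n\big]\le\Pr\big[\|Z_t'\|_P^2\le ck/n\big]\le e^{-k/16}.$$

Since $k\gtrsim n^{1/(6\beta)}$ and $\bar T\le n^{c_0}$, a union bound over $t$ completes the proof. ∎

### E.3. Proofs of the Lemmas

**Proof of Lemma 7.** The hypothesis gives $\Delta\preceq\frac12(T_P+\lambda)$, which proves the first claim. Let $f^*=T_Pg^*$, $u=(T_\nu+\lambda)^{-1}\Delta g^*$ and $g=g^*-u$. Then

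$$T_\nu g-f^*=\Delta g^*-T_\nu u=\lambda u.$$

Since $T_\nu+\lambda=R^{-1}(I+R\Delta R)R^{-1}$,

$$[u]_\lambda=\|R^{-1}u\|=\|(I+R\Delta R)^{-1}R\Delta g^*\|\le2\mu_0\|R\Delta\|.$$

Therefore

$$\mathcal A(\lambda)\le\lambda^2[u]_\lambda^2+2\lambda^3\mu_0^2+2\lambda^3\|u\|^2\le2\mu_0^2\lambda^3+12\mu_0^2\lambda^2\|R\Delta\|^2.\qquad∎$$

**Proof of Lemma 8.** Fix nonzero smooth functions $\chi_1,\chi_3\ge0$ on $\mathbf z^\perp$, compactly supported in $\{\|\mathbf v\|<1\}$ and $\{2<\|\mathbf v\|<3\}$, respectively. On the hemisphere $\mathcal X_+=\{\mathbf z^\top\mathbf x>0\}$, define

$$\psi_i(\mathbf x)=r^{1-d}\,(\chi_il_i)(\pi_{\mathbf z}\mathbf x/r),\qquad i\in\{1,3\},$$

where the affine function $l_i$ is chosen so that

$$\int_{\mathcal X_+}\psi_i\,dP=\frac12,\qquad\int_{\mathcal X_+}\psi_i(\mathbf x)\,\pi_{\mathbf z}\mathbf x\,dP=0.$$

In the variable $\mathbf v=\pi_{\mathbf z}\mathbf x/r$, the matrix of this linear system is the Gram matrix of $(1,\mathbf v)$ under a weight comparable to $\chi_i(\mathbf v)\,d\mathbf v$. So $l_i$ exists and has bounded coefficients. Extend $\psi_i$ evenly to $\mathcal X$. It is smooth and supported in $E_i$, and

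$$\int\psi_i\,dP=1,\qquad\int|\psi_i|\,dP\lesssim1,\qquad\|\psi_i\|_{H^{d+2}}\lesssim r^{1-d}\,r^{-(d+2)}\,r^{(d-1)/2}=r^{-(3d+3)/2}.$$

Put $I_i=\int\psi_ig\,dP$. We have $\nu=(1-\theta)P$ on $E_1$ and $\nu=P$ on $E_3$. So Lemma 9(c) and the regularity of $P$ give

$$|(1-\theta)I_1-c_*|+|I_3-c_*|\lesssim r^{-(3d+3)/2}\|T_\nu g-f_P^*\|_P.\tag{22}$$

Next let $\psi=(\psi_1-\psi_3)\mathbb 1_{\mathcal X_+}$. The moment conditions give

$$\int\mathbf x\,\psi\,dP=\mathbf z\int(\mathbf z^\top\mathbf x-1)\,\psi\,dP=\mathcal O(r^2).$$

Any two points in the support of $\psi$ make an angle $\varphi\lesssim r$, and $0\le\sin\varphi-\varphi\cos\varphi\le\varphi^3/3$. By (3),

$$\|T_P\psi\|^2=\iint K(\mathbf x,\mathbf x')\psi(\mathbf x)\psi(\mathbf x')\,dP\,dP\lesssim r^4+r^3.$$

Thus $|\int\psi g\,dP|=|\langle T_P\psi,g\rangle|\lesssim r^{3/2}\|g\|$. The other hemisphere is symmetric, so

$$|I_1-I_3|\lesssim r^{3/2}\|g\|.\tag{23}$$

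Finally,

$$\theta c_*=\big(c_*-(1-\theta)I_1\big)+(1-\theta)(I_1-I_3)+(1-\theta)(I_3-c_*),$$

and (22) and (23) give (11). ∎
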